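# A superlinearly convergent Lanczos extrapolation for bounded scatterers on unbounded grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block Lanczos approximations of $B^T(A+sI)^{-1}B$, where $A$ is a finite-difference diffusion or Yee–Maxwell operator on an infinite $d$-dimensional grid. The coefficients have bounded contrast and are constant outside a cube of half-width $R$ cells that contains the sources. No smoothness is assumed. We show that a rational extrapolation of the Gauß quadrature converges superlinearly despite the continuous spectrum. If $d\ge3$ is odd and the transfer function is bounded at $s=0$, then $m$ steps in exact arithmetic, $CR\le m\le R^d$, give the error $O(R^2\exp[-c(m/R)^{d/(d-1)}])$, uniformly in the medium and in the sector $|\arg s|\le3\pi/4$. For scalar problems of large enough contrast, no method based on the Lanczos coefficients can improve the exponent $d/(d-1)$. In any dimension $d\ge2$, the corresponding step count holds with an extra factor that is logarithmic in the shift. The method also works on the spectrum. For most frequencies $\omega$ in each octave between $1/R$ and a small constant, $O(R(R\omega)^{d-1})$ steps give the outgoing response with exponentially small error, however strongly the medium traps waves.

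## 1 Introduction

### 1.1 Problem statement

Let $d\ge2$, and let $D$ be either the difference gradient from the nodes to the edges of $\mathbb Z^d$ or, for $d=3$, the Yee curl from edges to faces. Each unknown is located at the center of its node, edge or face. Let $\chi$ be the projector onto the unknowns in $[-R,R]^d$, $R\ge1$. We consider

$$A=M_1^{-1/2}D^TM_2^{-1}DM_1^{-1/2},\qquad \theta^{-1}I\le M_i\le\theta I,\qquad M_i-I=\chi(M_i-I)\chi, \tag{1}$$

with real symmetric $M_1,M_2$. Ordinary finite differences have diagonal $M_i$. We have $0\le A\le\Lambda I$ with $\Lambda=4d\theta^2$. Our aim is to compute

$$\mathcal F(s)=W^T(A+sI)^{-1}B, \tag{2}$$

where $B=\chi B$ has $p$ orthonormal columns and $W=\chi W$ satisfies $\|W\|\le1$. The choice $W=B$ gives the multi-input multi-output transfer function, and $W=\chi$ gives the field in the whole cube. A scatterer of unit size discretized with step $h$ corresponds to $R=1/h$ and to the transfer function $R^{-2}\mathcal F(s/R^2)$. Hence $R^2$ is the natural scale of $\mathcal F$, and bounds in terms of $m/R=mh$ are independent of the mesh.

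On a bounded domain the Lanczos method adapts to the eigenvalues and converges superlinearly [1]. The operator (1) has continuous spectrum down to zero, and this adaptation is lost. Averaging the Gauß and Gauß–Radau rules reduces the error by a constant factor [14]. Druskin and Zimmerling [4,13] terminated the recursion by a Kreĭn–Nudelman damper depending on $\sqrt s$, and observed a larger gain. They proposed that scattering poles, or resonances, could take over the role of eigenvalues and bring spectral adaptation back. Their bound in [4] contains a factor whose decay is not proved, and they ask for a rigorous analysis. Other terminators are analyzed in [8] under assumptions on the Lanczos coefficients, and [3] combines the Lanczos method with absorbing layers.

We prove that adaptation to resonances is possible, and we determine how much it can give. We evaluate the Gauß quadrature at shifts where it has converged and continue these values by a rational interpolant of growing degree. For odd $d$, $\mathcal F$ bounded at zero and $CR\le m\le R^d$, the result $\widehat{\mathcal F}$ of $m$ steps satisfies

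$$\sup_{|\arg s|\le3\pi/4}\|\mathcal F(s)-\widehat{\mathcal F}(s)\|_F\le C\sqrt p\,R^2\exp\big[-c\,(m/R)^{d/(d-1)}\big].$$

In three dimensions this means $O(h^{-1}\log^{2/3}(1/\varepsilon))$ steps for accuracy $\varepsilon$, for all these shifts at once. For scalar problems of large enough contrast we prove a matching lower bound. It is sharp up to the value of $c$ if non-diagonal $M_1$ are admitted, and up to a power of $\log R$ in the exponent for diagonal $M_1$.

Several ingredients have well-known origins. The determinant estimates adapt the resonance counting method of Melrose [7], Zworski [15] and Vodev [12] to grids, with constants independent of the mesh and of the regularity of the coefficients. The cross-multiplication argument for rational approximants comes from the Nuttall–Pommerenke theory [9]. Linearized and minimal rational interpolants appear in [5,10]. Our normalization of the denominator at the target point follows the idea of the adaptive filters in [6].

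Section 2 describes the algorithm. Section 3 continues $\mathcal F$ through its branch cut. Section 4 contains the upper and lower bounds, and Section 5 specializes them to diffusion, electromagnetic and wave problems. The two longer proofs are in the appendices.

### 1.2 Notation

The letters $C$ and $c$, with or without indices, denote positive constants that depend only on $d$ and $\theta$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\sigma_i$ for singular values. For a power series $H=\sum H_iz^i$ we put $\|H\|_2^2=\sum\|H_i\|_F^2$, and $H_{<n}$ is its part of degree less than $n$. Throughout, $s=k^2$. The Riemann surface of $\log k$ is $\mathbb S$, and its physical sheet is $|\arg k|<\pi/2$. For $\arg k=\pm\pi/2$, $\mathcal F(k^2)$ means the limit from that sheet, that is, the outgoing response.

## 2 Block Gaußian quadrature and its extrapolation

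After $m$ steps in exact arithmetic, with deflation if needed, the block Lanczos algorithm gives an orthonormal basis $\boldsymbol Q_m$ of the range of $[B,AB,\dots,A^{m-1}B]$. With $T_m=\boldsymbol Q_m^TA\boldsymbol Q_m$ and $E_1=\boldsymbol Q_m^TB$, put

$$\mathcal F_m(s)=W^T\boldsymbol Q_m(T_m+sI)^{-1}E_1 .$$

For $W=B$ this is the block Gauß quadrature, which needs only $T_m$.

Fix $0<r\le1$. We parametrize $k$ by a point $z$ of the unit disk in one of two ways:

$$\text{(S)}\quad \kappa(z)=r(1+4z),\qquad\qquad \text{(L)}\quad \kappa(z)=r\,5^{2z/(1+z)} .$$

We call the problem *regular* if $d$ is odd and $\mathcal F(s)$ stays bounded as $s\downarrow0$. The square-root map (S) is used only for regular problems. The logarithmic map (L), which is conformal onto $\{k\in\mathbb S:|k|<5r\}$, may be used for all problems.

> **Algorithm 1** (Extrapolated block Lanczos)
>
> Given $m$, $n$, $r$ and a target $k$ with $0<|k|\le r$, $|\arg k|\le\pi/2$:
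>
> 1. Perform $m$ block Lanczos steps.
> 2. For $j=1,\dots,n$ put $z_j=\frac18e^{2\pi \mathrm ij/n}$, $k_j=\kappa(z_j)$ and $Y_j=r^2p^{-1/2}\mathcal F_m(k_j^2)$.
> 3. Put $z_*=\kappa^{-1}(k)$. Minimize $\|P\|_2^2+\|q\|_2^2$ over matrix polynomials $P$ and scalar polynomials $q$ of degree less than $n$, subject to $q(z_*)=1$ and $P(z_j)=q(z_j)Y_j$ for all $j$.
> 4. Return $\widehat{\mathcal F}(k^2)=p^{1/2}r^{-2}P(z_*)$.

The constraints make $P$ a linear function of $q$. Step 3 therefore reduces to an $n\times n$ positive definite system, whose matrix does not depend on the target.

For both maps the nodes satisfy $\operatorname{Re}k_j\ge r/2$ and $|\arg k_j|\le\pi/6$. For (L) this follows from $|\log(k_j/r)|\le\frac27\log5<0.46$. We also put

$$\ell=1\ \text{ for (S)},\qquad \ell=\log_5(5r/|k|)\ \text{ for (L)},\qquad \mu=\max(|z_*|,\tfrac14).$$

Then

$$1-\mu^2\ge\frac{2}{3\ell},\qquad\text{and hence}\qquad \mu^n\le e^{-n/(3\ell)}. \tag{3}$$

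Indeed, for (S) we have $|z_*|\le1/2$. For (L), the number $w=(1-z_*)/(1+z_*)=\log_5(5r/k)$ has $\operatorname{Re}w=\ell\ge1$ and $|\operatorname{Im}w|\le1$. Thus $1-|z_*|^2=4\ell/|1+w|^2\ge4/(5\ell)$.

The accuracy of the samples follows from the usual Chebyshev argument, cf. [2].

**Lemma 1.** *For $\operatorname{Re}k>0$,*

$$\|\mathcal F(s)-\mathcal F_m(s)\|_F\le\frac{2\sqrt p}{\operatorname{dist}(-s,[0,\Lambda])\,\sinh\!\big(2m\operatorname{arsinh}(\operatorname{Re}k/\sqrt\Lambda)\big)}. \tag{4}$$

*In particular, if $mr\ge7n\sqrt\Lambda$, then*

$$\|Y_j-r^2p^{-1/2}\mathcal F(k_j^2)\|_F\le8^{-n},\qquad j=1,\dots,n. \tag{5}$$

*Proof.* Let $t(x)=\cos(m\arccos(1-2x/\Lambda))$. The polynomial $f(x)=(1-t(x)/t(-s))/(x+s)$ has degree $m-1$, so $f(A)B=\boldsymbol Q_mf(T_m)E_1$. The error is therefore at most $2\sqrt p\max_{[0,\Lambda]}|(x+s)^{-1}-f(x)|$.

Write $k/\sqrt\Lambda=\sinh(a+\mathrm ib)$ with $a>0$. Then $\sinh a\ge\operatorname{Re}k/\sqrt\Lambda$ and $|t(-s)|=|\cosh2m(a+\mathrm ib)|\ge\sinh2ma$. This proves (4).

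At the nodes the distance in (4) is at least $r^2/4$. Since $\operatorname{arsinh}x\ge0.9x$ on $[0,\frac12]$, the left side of (5) is at most $8/\sinh(6.3n)\le8^{-n}$. ∎

The next lemma shows that Step 3 competes with every representation of the sampled function as a quotient of bounded holomorphic functions. The zeros of the computed denominator $q$ do not enter the bound.

**Lemma 2.** *Let a matrix function $\mathcal P$ and a scalar function $\mathcal Q$ be holomorphic in the unit disk, with $\|\mathcal P\|_F\le1$, $|\mathcal Q|\le1$ and $\mathcal Q(z_*)\ne0$. Suppose that $\|Y_j\|_F\le5$ and $\|\mathcal Q(z_j)Y_j-\mathcal P(z_j)\|_F\le8^{-n}$ for all $j$. Then the minimizer in Step 3 satisfies*

$$\Big\|P(z_*)-\frac{\mathcal P(z_*)}{\mathcal Q(z_*)}\Big\|_F\le\frac{C\mu^n}{(1-\mu^2)\,|\mathcal Q(z_*)|^2}.$$

*Proof.* Put $a=1/8$ and $\gamma=(1-\mu^2)^{-1/2}$. We use two elementary facts. By the Cauchy–Schwarz inequality, $H-H_{<n}$ is bounded at the nodes by $2a^n\|H\|_2$. By the discrete Parseval identity, a polynomial $H$ of degree less than $n$ that is bounded by $\varepsilon$ at the nodes satisfies $\sum a^{2i}\|H_i\|_F^2\le\varepsilon^2$.

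We first construct a feasible pair. Let

$$q_0(z)=\mathcal Q_{<n-1}(z)+z^{n-1}\sum_{i\ge n-1}\mathcal Q_iz_*^{\,i-n+1}.$$

Then $q_0(z_*)=\mathcal Q(z_*)$ and $\|q_0\|_2\le2\gamma$, and $|q_0-\mathcal Q|\le C\gamma a^n$ at the nodes. Let $P_0$ be the polynomial of degree less than $n$ that interpolates $q_0(z_j)Y_j$. At $z_j$,

$$P_0-\mathcal P_{<n}=(q_0-\mathcal Q)Y_j+(\mathcal QY_j-\mathcal P)+(\mathcal P-\mathcal P_{<n}),$$

and this is bounded by $C\gamma a^n$. Hence $\|P_0\|_2\le C\gamma$. The pair $(P_0,q_0)/\mathcal Q(z_*)$ is feasible, so the minimizer satisfies

$$\|P\|_2,\ \|q\|_2\le N:=C\gamma/|\mathcal Q(z_*)| .$$

Now let $H=P\mathcal Q-q\mathcal P$. Then $\|H\|_2\le2N$, and $H(z_j)=q(z_j)(\mathcal Q(z_j)Y_j-\mathcal P(z_j))$ is bounded by $2Na^n$. The two facts give $\|H_i\|_F\le CNa^{n-i}$ for $i<n$. Since $a\le\mu/2$,

$$\|H(z_*)\|_F\le CN\sum_{i<n}a^{n-i}\mu^i+2N\gamma\mu^n\le CN\gamma\mu^n .$$

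It remains to divide $H(z_*)=\mathcal Q(z_*)P(z_*)-\mathcal P(z_*)$ by $\mathcal Q(z_*)$. ∎

## 3 Continuation through the branch cut

To apply Lemma 2 we need a good quotient representation of $\mathcal F$. We pass to the first-order system

$$\mathcal D=\begin{pmatrix}0&D^T\\-D&0\end{pmatrix},\qquad M=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},\qquad V=M-I .$$

Since $\mathcal D$ is skew-symmetric, $\|(\mathcal D+kM)^{-1}\|\le\theta/\operatorname{Re}k$ on the physical sheet. On the finite-dimensional range of $\chi$ we define

$$\mathcal X(k)=k\chi(\mathcal D+kM)^{-1}\chi,\qquad \mathcal G(k)=k\chi(\mathcal D+kI)^{-1}\chi .$$

Elimination of the second block gives

$$k^2\mathcal F(k^2)=\widetilde W^T\mathcal X(k)\widetilde B,\qquad \widetilde B=\begin{pmatrix}M_1^{1/2}B\\0\end{pmatrix},\quad \widetilde W=\begin{pmatrix}M_1^{1/2}W\\0\end{pmatrix}. \tag{6}$$

The resolvent identity reads $\mathcal G=\mathcal X(I+V\mathcal G)$. It implies

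$$(I+V\mathcal G)^{-1}=I-V\mathcal X,\qquad \mathcal X=\mathcal G(I+V\mathcal G)^{-1}. \tag{7}$$

We will see that $\mathcal G$ continues holomorphically to the part of $\mathbb S$ near the origin. The *resonances* $\zeta_j\in\mathbb S$ are the zeros of $\det(I+V\mathcal G)$ there, counted with multiplicity. By (7) none lies on the physical sheet. We measure their proximity to $k$ by the potential

$$\mathcal U(k)=\sum_j\log^+\frac1{|\log k-\log\zeta_j|}.$$

**Proposition 1.** *There is $r_0=r_0(d,\theta)\in(0,1]$ such that $\mathcal G$ continues holomorphically to $\{k\in\mathbb S:|k|<1000r_0\}$. For every $0<r\le r_0$ there is a scalar function $\Delta$ such that $\Delta$ and $\Delta\mathcal X$ are holomorphic for $|k|\le5r$ and the following statements hold.*

1. *For $|k|\le5r$,*
$$|\Delta(k)|+\|\Delta(k)\mathcal X(k)\|\le\exp\big[C(1+Rr)^d+C\log^d(1+|\arg k|)\big].$$
*For odd $d$ both functions are single-valued in $k$ and holomorphic at $k=0$.*
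2. *For $|k|\le r$ and $|\arg k|\le\pi/2$ we have $|\Delta(k)|\ge\exp[-C(1+Rr)^d-\mathcal U(k)]$.*
3. *At most $C(1+Rr)^d$ resonances satisfy $|\log\zeta_j-\log r|\le3$.*

The proof is in Appendix A. We record two consequences of the third statement. For $|k|\le r_0$ on the physical sheet, and for $0<\omega\le r_0$,

$$\mathcal U(k)\le C(1+R|k|)^d\log\frac{|k|}{\operatorname{Re}k},\qquad \frac1\omega\int_{\omega/2}^{\omega}\mathcal U(\mathrm it)\,dt\le C(1+R\omega)^d. \tag{8}$$

The first bound uses $|\log k-\log\zeta_j|\ge\pi/2-|\arg k|\ge\operatorname{Re}k/|k|$. The second uses the integrability of the logarithm. Neither depends on how close the resonances come to the spectrum.

## 4 Convergence rates

### 4.1 Resonance bound

**Theorem 1.** *Assume (1) and (2), and let $0<r\le r_0$ and $n\ge1$. Use the map (L), or the map (S) if the problem is regular. Let the samples $Y_j$ be any matrices satisfying (5), for instance the Lanczos samples with $mr\ge7n\sqrt\Lambda$. If $0<|k|\le r$, $|\arg k|\le\pi/2$ and $k$ is not a resonance, then*

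$$\|\mathcal F(k^2)-\widehat{\mathcal F}(k^2)\|_F\le\frac{\sqrt p}{r^2}\exp\Big[-\frac n{3\ell}+C\ell+C(Rr)^d+2\,\mathcal U(k)\Big]. \tag{9}$$

*Proof.* Put $\Phi=p^{-1/2}\widetilde W^T\Delta\mathcal X\widetilde B$. Then $\|\Phi\|_F\le\theta\|\Delta\mathcal X\|$, and by (6),

$$r^2p^{-1/2}\mathcal F(k^2)=\frac{\Phi(k)}{(k/r)^2\Delta(k)} .$$

The left side has Frobenius norm at most $4$ at the nodes, so $\|Y_j\|_F\le5$.

For the map (S), $\Phi$ is holomorphic at zero and is $O(k^2)$ along the positive axis. Thus $(r/k)^2\Phi$ is holomorphic for $|k|\le5r$. By the maximum principle it is bounded there by $e^{C(1+Rr)^d}$. We take

$$(\mathcal P,\mathcal Q)=e^{-C(1+Rr)^d}\big((r/k)^2\Phi,\ \Delta\big).$$

For the map (L), the variable $w=\log_5(5r/k)$ ranges over the right half-plane, and $\log^d(1+|\arg k|)\le C\operatorname{Re}\sqrt{1+w}$. We take

$$(\mathcal P,\mathcal Q)=e^{-C(1+Rr)^d-C\sqrt{1+w}}\big(\Phi,\ (k/r)^2\Delta\big).$$

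For large $C$, the first statement of Proposition 1 and (5) show that either pair, as a function of $z$, satisfies the hypotheses of Lemma 2. The second statement gives

$$|\mathcal Q(z_*)|\ge\exp[-C\ell-C(Rr)^d-\mathcal U(k)].$$

Now (9) follows from Lemma 2 and (3). ∎

The gain $n$ in (9) can be taken proportional to $mr$, while the loss $(Rr)^d$ has the size of the resonance count. Balancing the two gives a step count in every dimension.

**Corollary 1.** *Let $L\ge1$ and $r=L^{1/d}/R\le r_0$. Let the map be as in Theorem 1, and let $k\ne0$ satisfy $|\arg k|\le\pi/2$ and $\max\{(R|k|)^d,\mathcal U(k),\ell\}\le L$. If $n=\lceil C_1\ell L\rceil$ and*

$$m\ge C\,R\,\ell\,L^{1-1/d},$$

*then $\|\mathcal F(k^2)-\widehat{\mathcal F}(k^2)\|_F\le\sqrt p\,R^2e^{-L}$.*

*Proof.* We have $|k|\le r$ and $r^{-2}\le R^2$. The exponent in (9) is at most $-C_1L/3+CL$, which is at most $-L$ for large $C_1$. The condition on $m$ ensures $mr\ge7n\sqrt\Lambda$. ∎

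For regular problems one choice of parameters serves a whole sector of shifts, and also all times in the diffusion problem.

**Theorem 2.** *Assume (1) and (2), let $d$ be odd, and let $\mathcal F(s)$ be bounded as $s\downarrow0$. For $C_0R\le m\le R^d$ put*

$$n=\lfloor c_0(m/R)^{d/(d-1)}\rfloor,\qquad r=7n\sqrt\Lambda/m .$$

*Define $\widehat{\mathcal F}(s)$ by Algorithm 1 with the map (S) for $|s|\le r^2$, and by $\mathcal F_m(s)$ otherwise. Then*

$$\sup_{s\ne0,\ |\arg s|\le3\pi/4}\|\mathcal F(s)-\widehat{\mathcal F}(s)\|_F\le C\sqrt p\,R^2\exp\big[-c(m/R)^{d/(d-1)}\big]. \tag{10}$$

*If $\Gamma$ is the boundary of this sector, oriented upwards, then also*

$$\sup_{t>0}\Big\|W^Te^{-tA}B-\frac1{2\pi \mathrm i}\int_\Gamma e^{st}\widehat{\mathcal F}(s)\,ds\Big\|_F\le C\sqrt p\,\exp\big[-c(m/R)^{d/(d-1)}\big]. \tag{11}$$

*Proof.* The definitions give $(Rr)^d\le Cc_0^{d-1}n$ and $r\le Cc_0$, with $C$ independent of $c_0$. In the sector $\operatorname{Re}k\ge|k|/3$, so (8) gives $\mathcal U(k)\le C(1+Rr)^d$ for $|k|\le r$. Fix $c_0$ so small that $r\le r_0$ and the exponent in (9) is at most $C-n/6$. Then fix $C_0\ge1$ so that $n\ge1$. It follows that $Rr\ge c$.

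For $|k|\le r$ the error is at most $C\sqrt p\,r^{-2}e^{-n/6}$. For $|k|>r$, Lemma 1 bounds it by $C\sqrt p\,|k|^{-2}\psi(|k|)$, where

$$\psi(x)=1/\sinh\!\big(2m\operatorname{arsinh}(x/(3\sqrt\Lambda))\big).$$

The function $\psi$ decreases, and $\psi(x)\le Ce^{-4nx/r}$ for $r\le x\le\sqrt\Lambda$. This proves (10).

The function $\mathcal F(k^2)$ is meromorphic at $k=0$ and bounded along the positive axis, so it is holomorphic there. The Laplace inversion contour for $W^Te^{-tA}B$ can therefore be moved to $\Gamma$, where $|e^{st}|\le1$. The error in (11) is at most

$$C\sqrt p\,\Big(e^{-n/6}+\int_r^\infty\psi(x)\frac{dx}x\Big).$$

For $x\ge\sqrt\Lambda$ we have $\psi(x)\le C(ex/\sqrt\Lambda)^{-cm}$. Since $m\ge n$, the integral is at most $Ce^{-cn}$. ∎

**Remark 1.** Theorem 1 uses the Lanczos process only through (5). It remains valid with rounding errors in the samples, or with a finite graded exterior grid as in [4], whenever the samples meet that tolerance.

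**Remark 2.** Unlike the Kreĭn–Nudelman quadrature, $\widehat{\mathcal F}$ need not be a Stieltjes function. For $W=B$, consider the positive matrix measures on $[0,\Lambda]$ with the moments $B^TA^jB$, $j<2m$. They form a convex, weakly compact set that contains the spectral measure of $\mathcal F$. A member whose Stieltjes transform is closest to $\widehat{\mathcal F}$ in the norm of (10) has at most twice the error. So a passive, moment-matching approximant also attains the rate (10). We do not estimate the cost of finding it.

### 4.2 Lower bounds

For $p=1$, the coefficients produced in $m$ Lanczos steps are determined by the moments $B^TA^jB$, $0\le j\le2m$. We call two unit vectors $B_\pm=\chi B_\pm$ *indistinguishable* if these moments agree, and we put $\mathcal F_\pm(s)=B_\pm^T(A+sI)^{-1}B_\pm$. Any method that sees only the Lanczos coefficients has an error of at least $|\mathcal F_+-\mathcal F_-|/2$ for one of the two. This includes every choice of terminator made from those coefficients.

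**Theorem 3.** *Let $d\ge2$, let $D$ be the gradient and $M_2=I$, and let $\theta\ge\theta_0(d)$ and $R\ge C$. Put $\tau=m/R\ge1$.*

1. *If $m\le cR^d$, there are a block diagonal $M_1$ satisfying (1) and indistinguishable $B_\pm$ such that*
$$|\mathcal F_+(s)-\mathcal F_-(s)|\ge R^2\exp[-C\tau^{d/(d-1)}]\qquad\text{for all }|s|\le R^{-2}.$$
2. *If $m\le cR^d$, $|s|\le R^{-2}$ and $f$ is a polynomial of degree at most $2m$, there are a block diagonal $M_1$ satisfying (1) and a unit vector $B=W=\chi B$ such that $|\mathcal F(s)-B^Tf(A)B|\ge R^2e^{-C\tau}$.*
3. *If $m\le cR^d/\log^dR$, there are a diagonal $M_1$ satisfying (1) and indistinguishable $B_\pm$ such that*
$$\sup_{|\arg s|\le\pi/3}|\mathcal F_+(s)-\mathcal F_-(s)|\ge R^2\exp[-C\tau^{d/(d-1)}\log^{d+3}R].$$
*Moreover, $|\mathcal F_+(k^2)-\mathcal F_-(k^2)|\ge R^2$ for some $k$ with $R|k|\le C(\tau\log^dR)^{1/(d-1)}$ and $\operatorname{Re}k\ge m^{-7}|k|$.*

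The proof is in Appendix B. The first statement shows that (10) is sharp in the class (1), up to constants. The second shows that no polynomial chosen in advance converges superlinearly on this class, so adaptation is necessary. The third, with $\tau$ a power of $R$, shows that the exponent $d/(d-1)$ cannot be increased even for ordinary finite differences.

## 5 Examples

We spell out the bounds for the two model problems of [4], posed on the infinite uniform grid, and for waves.

### 5.1 2D diffusion

Let $d=2$, $M_1=\operatorname{diag}\sigma(x)$ and $M_2=I$. The transfer function is in general unbounded at zero, and we use the map (L). Let $|\arg s|\le3\pi/4$ and $R|k|\le1$. By (8), Corollary 1 applies when $C\log(2/(R|k|))\le L\le(r_0R)^2$. The error $\sqrt p\,R^2e^{-L}$ is then reached after

$$m=O\Big(R\sqrt L\,\log\frac{2L}{R|k|}\Big)$$

steps. The Chebyshev bound (4) requires at least a constant times $L/|k|$ steps, so the dependence on the shift drops from $|s|^{-1/2}$ to a logarithm.

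### 5.2 3D diffusion and electromagnetic diffusion

Scalar problems with $d=3$ are always regular, because $D^TM_2^{-1}D\ge\theta^{-1}D^TD$ and the lattice Green's function is finite. For Maxwell's equations let $W=B$, and let the sources be current loops, so that $M_1^{1/2}B=D^TG$ with finitely supported $G$. Then $0\le\mathcal F(s)\le G^TM_2G$ for $s>0$, and the problem is again regular.

In both cases Theorem 2 gives the error $C\sqrt p\,\exp[-c(mh)^{3/2}]$ in physical units, for $C_0h^{-1}\le m\le h^{-3}$. It covers all positive and imaginary shifts, and all times.

### 5.3 Waves

Let $d\ge2$ and $1/R\le\Omega\le c$. By (8), $\mathcal U(\mathrm i\omega)\le C(R\Omega)^d$ on 99% of the interval $[\Omega/2,\Omega]$. Apply Corollary 1 with $L=C(R\Omega)^d$, for which $\ell\le C$. For those frequencies, $m=O(R(R\Omega)^{d-1})$ steps give the outgoing response with error at most $\sqrt p\,R^2e^{-(R\Omega)^d}$. No absorbing layer and no non-trapping condition are needed.

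## 6 Conclusion

For the operators (1), the Lanczos recursion contains enough information for superlinear convergence on an unbounded grid. The rate is set by the number of resonances, which confirms the mechanism proposed in [4]. It is attained by an interpolant of growing degree. We make no claim about the rate of the two-parameter quadrature of [4].

The constants have not been optimized, and the algorithm has not been tested numerically. We do not know whether the factor $\ell$ is necessary in even dimensions, or whether the logarithms can be removed from the lower bound for diagonal coefficients. Layered backgrounds, which are not constant outside a cube, are a natural next case.

## A Proof of Proposition 1

Put $\Theta=1+4\theta^3$ and $r_0=1/(1000\Theta)$. For each $0<\rho\le1/\Theta$ we construct a function $\Delta_\rho$ on $\{k\in\mathbb S:|k|<\rho\}$. The function in the proposition is $\Delta=\Delta_{1000r}$.

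### A.1 Splitting of the free resolvent

Take the Fourier transform of each field component, using the actual locations $x$ of its unknowns. A centered difference becomes multiplication by $\mathrm i\eta_j$, where $\eta_j=2\sin(\xi_j/2)$. Thus $D$ has the symbol $\mathrm i\eta$ or $\mathrm i\eta\times$, and $\mathcal D$ has the symbol $-\mathrm iS(\eta)$. Here $S(\eta)$ is real symmetric and linear in $\eta$, with eigenvalues $0$ and $\pm|\eta|$. The symbol of $k(\mathcal D+kI)^{-1}$ is

$$g(k,\eta)=I+\frac{\mathrm ikS(\eta)-S(\eta)^2}{k^2+|\eta|^2}.$$

For real $\eta$ it is a normal matrix with eigenvalues $1$ and $k/(k\mp \mathrm i|\eta|)$.

Let $\mathcal E(\eta)$ map a vector of component amplitudes to the corresponding plane wave

$$(2\pi)^{-d/2}\prod_j(1-\eta_j^2/4)^{-1/4}\,e^{\mathrm ix\cdot\xi(\eta)},$$

restricted to the cube. Changing variables from $\xi$ to $\eta$ gives

$$\mathcal G(k)=\int_{(-2,2)^d}\mathcal E(\eta)\,g(k,\eta)\,\mathcal E(-\eta)^T\,d\eta .$$

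The function $\mathcal E$ is holomorphic for $\max|\eta_j|<2$. For complex $\eta$ with $|\eta|\le1$,

$$\|\mathcal E(\eta)\|_F\le CR^{d/2}e^{CR|\eta|}, \tag{12}$$

and for real $\eta$ the exponential factor can be omitted. Write $\mathcal G=\mathcal G^{\rm lo}_\rho+\mathcal G^{\rm hi}_\rho$, according to whether $|\eta|\le\Theta\rho$ or $|\eta|>\Theta\rho$.

The part $\mathcal G^{\rm hi}_\rho$ is holomorphic in the disk $|k|<\rho$. Let $\Pi$ be the orthogonal projector whose symbol projects onto $\ker S(\eta)$ for $|\eta|>\Theta\rho$ and vanishes otherwise. The eigenvalues of $g$ give

$$\|\mathcal G^{\rm hi}_\rho-\chi\Pi\chi\|\le\frac1{\Theta-1}=\frac1{4\theta^3}.$$

If $y=(I+V\Pi)v$, then $\Pi y=\Pi M\Pi v$. Hence $\|\Pi v\|\le\theta\|y\|$, and $\|v\|\le2\theta^2\|y\|$ because $\|V\|\le\theta$. Since $V=\chi V\chi$, a Neumann series on the range of $\chi$ now gives

$$Z_\rho:=I+V\mathcal G^{\rm hi}_\rho,\qquad \|Z_\rho^{-1}\|\le4\theta^2\quad\text{for }|k|<\rho. \tag{13}$$

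The integral that defines $\mathcal G^{\rm lo}_\rho$ makes sense whenever $\operatorname{Re}k\ne0$. Denote its value by $\mathcal I(k)$. For $|k|<\rho$,

$$\|\mathcal I(k)\|_1\le CR^d\int_0^{\Theta\rho}\Big(1+\frac{|k|}{\big|\operatorname{Re}k+\mathrm i(|\operatorname{Im}k|-t)\big|}\Big)t^{d-1}dt\le C(R\rho)^d\Big(1+\log\frac{|k|}{|\operatorname{Re}k|}\Big). \tag{14}$$

The last step follows by splitting the integral at $t=2|k|$.

### A.2 The jump across the cut

In polar coordinates, $\mathcal I(k)$ is a constant plus $\int_0^{\Theta\rho}t^{d-1}H(k,t)(k^2+t^2)^{-1}dt$, where

$$H(k,t)=\int_{|\omega|=1}\mathcal E(t\omega)\big[\mathrm ikS(t\omega)-S(t\omega)^2\big]\mathcal E(-t\omega)^T\,d\omega .$$

The function $H$ is holomorphic for $|t|<2$ and even in $t$.

When $k$ crosses the positive imaginary axis counterclockwise, the pole $t=-\mathrm ik$ crosses the path of integration upwards. By the residue theorem, the continuation of $\mathcal I$ equals $\mathcal I+\mathcal J$, where

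$$\mathcal J(k)=\frac\pi k(-\mathrm ik)^{d-1}H(k,\mathrm ik)=\pi(-\mathrm i)^{d-1}k^d\int_{|\omega|=1}\mathcal E(\mathrm ik\omega)\big[S(\omega)^2-S(\omega)\big]\mathcal E(-\mathrm ik\omega)^T\,d\omega .$$

At the negative imaginary axis the pole $t=\mathrm ik$ crosses upwards, and the added term is $(-1)^d\mathcal J$. The function $\mathcal J$ is holomorphic in the disk $|k|<\rho$. So $\mathcal G^{\rm lo}_\rho$, and with it $\mathcal G$, continues to $\{k\in\mathbb S:|k|<\rho\}$. Off the imaginary rays,

$$\mathcal G^{\rm lo}_\rho=\mathcal I+j\mathcal J,\qquad j\in\mathbb Z,\quad |j|\le1+|\arg k|. \tag{15}$$

For odd $d$ the two jumps cancel, and the continuation is single-valued.

Replace the first factor $\mathcal E$ in $\mathcal J$ by its Taylor polynomial of degree less than $l$. Cauchy's estimate for $\lambda\mapsto\mathcal E(\lambda\omega)$ on $|\lambda|=e\rho$, together with (12), shows that $\mathcal J$ changes by at most $e^{C(1+R\rho)-l}$. The new matrix has rank at most $Cl^{d-1}$, because the polynomials of degree less than $l$ on the sphere span a space of dimension $O(l^{d-1})$. Hence

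$$\sigma_i(\mathcal J)\le\exp\big[C(1+R\rho)-c\,i^{1/(d-1)}\big]. \tag{16}$$

### A.3 Upper bound

Put $K=Z_\rho^{-1}V\mathcal G^{\rm lo}_\rho$ and $\Delta_\rho=\det(I+K)$. Then $I+V\mathcal G=Z_\rho(I+K)$, so the zeros of $\Delta_\rho$ are the resonances. By (7),

$$\Delta_\rho\mathcal X=\mathcal G\operatorname{adj}(I+K)\,Z_\rho^{-1},$$

which is holomorphic.

Let $\mathsf N(K)=\sum_i\log(1+\sigma_i(K))$. Both $|\det(I+K)|$ and $\|\operatorname{adj}(I+K)\|$ are at most $e^{\mathsf N(K)}$. By (13) we have $\mathsf N(K)\le C\,\mathsf N(\mathcal G^{\rm lo}_\rho)$, and also $\|\mathcal G\|\le2\exp\mathsf N(\mathcal G^{\rm lo}_\rho)$. It therefore suffices to bound $\mathsf N(\mathcal G^{\rm lo}_\rho)$.

The inequality $\sigma_{2i-1}(K_1+K_2)\le\sigma_i(K_1)+\sigma_i(K_2)$ and (15) give

$$\mathsf N(\mathcal G^{\rm lo}_\rho)\le2\|\mathcal I\|_1+2\,\mathsf N(j\mathcal J).$$

Let $b=1+R\rho+\log(1+|\arg k|)$. By (16), the first $Cb^{d-1}$ terms of $\mathsf N(j\mathcal J)$ are each at most $Cb$, and the remaining terms have a bounded sum. With (14) we obtain

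$$\log|\Delta_\rho|,\ \ \log\|\Delta_\rho\mathcal X\|\ \le\ Cb^d+C(R\rho)^d\log\frac1{|\cos\arg k|}.$$

Both functions on the left are subharmonic in $\log k$. The last logarithm has bounded means over disks of radius $1/2$ in that variable. The mean value inequality therefore gives

$$|\Delta_\rho|+\|\Delta_\rho\mathcal X\|\le e^{Cb^d}\qquad\text{for }|k|\le\rho/2. \tag{17}$$

For odd $d$ both functions are single-valued and bounded, so their singularity at zero is removable. This proves the first statement.

### A.4 Lower bound and counting

For $0<k<\rho$ on the physical sheet, $\|\mathcal X\|\le\theta$. So $(I+K)^{-1}=(I-V\mathcal X)Z_\rho$ has norm at most $C$. By (14),

$$|\Delta_\rho(k)|^{-1}=\big|\det\big(I-(I+K)^{-1}K\big)\big|\le e^{C\|K\|_1}\le e^{C(R\rho)^d}. \tag{18}$$

Now fix $k$ with $|k|\le r$ and $|\arg k|\le\pi/2$. Put $\rho'=1000|k|$, $N=(1+R|k|)^d$ and $f(t)=\Delta_{\rho'}(|k|e^t)$. By (17) and (18), $\log|f|\le C_2N$ for $|t|\le6$, and $\log|f(0)|\ge-C_2N$. The Poisson–Jensen formula gives

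$$C_2N-\log|f(t)|=u(t)+\sum_jG(t,t_j).$$

Here $u\ge0$ is harmonic, $G$ is the Green's function of the disk $|t|<6$, and $t_j$ are the zeros of $f$. At $t=0$ we get $u(0)+\sum_j\log(6/|t_j|)\le2C_2N$. So at most $CN$ zeros lie in $|t|\le3$. With $|k|=r$ this is the third statement.

Let $t=\mathrm i\arg k$. Harnack's inequality gives $u(t)\le Cu(0)$, and $G(t,t_j)\le CG(0,t_j)$ for $|t_j|>3$. For the other zeros we use $G(t,t_j)\le\log(12/|t-t_j|)$. Hence

$$|\Delta_{\rho'}(k)|\ge\exp[-CN-\mathcal U(k)].$$

Finally let $\rho=1000r$. Both $\Delta_\rho\det Z_\rho$ and $\Delta_{\rho'}\det Z_{\rho'}$ equal $\det(I+V\mathcal G)$. So at the point $k$,

$$\frac{\Delta_{\rho'}}{\Delta_\rho}=\det\big(I+Z_{\rho'}^{-1}V(\mathcal G^{\rm hi}_\rho-\mathcal G^{\rm hi}_{\rho'})\big).$$

The difference $\mathcal G^{\rm hi}_\rho-\mathcal G^{\rm hi}_{\rho'}$ is an integral over $\Theta\rho'<|\eta|\le\Theta\rho$, where $\|g\|\le1$. Its trace norm is at most $C(R\rho)^d$. Thus $|\Delta_{\rho'}/\Delta_\rho|\le e^{C(R\rho)^d}$, and the second statement follows. ∎

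## B Proof of Theorem 3

The media below consist of separate cubic cells, with $M_1=I$ elsewhere. Cells of total volume at most $cR^d$ can be placed in $[-R,R]^d$ so that no edge joins two of them. To do so, increase each side by one, round it up to a power of two, and fill a dyadic subdivision in order of decreasing size.

### B.1 Block diagonal mass matrices

*Cells.* Let $0<\lambda\le2$ and $\nu=\lceil\lambda^{-1/2}\rceil+1$. Let $\phi$ be the unit vector proportional to $\prod_i\sin^2(\pi x_i/\nu)$ on the cell $\{0,\dots,\nu\}^d$ and zero elsewhere. The vector $y=\lambda^{-1}D^TD\phi$ is supported in the cell.

The second differences of the sine product are $O(\nu^{-2})$, and its norm is of order $\nu^{d/2}$. So $\|y\|\le C$. The discrete Poincaré inequality gives $y^T\phi\ge c$. On the cell we put

$$M_1=I-\phi\phi^T+\frac{yy^T}{y^T\phi},$$

which is the BFGS update of the identity. For $v=v_\perp+t\phi$ with $v_\perp\perp\phi$ we have $v^TM_1v=\|v_\perp\|^2+(y^Tv)^2/y^T\phi$ and $t\,y^T\phi=y^Tv-y^Tv_\perp$. Hence $cI\le M_1\le CI$, with constants depending only on $d$. Since $M_1\phi=y$, the vector $M_1^{1/2}\phi$ is an eigenvector of $A$ with eigenvalue $\lambda$, supported in the cell.

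*Weights.* For $0<r\le1/2$ let

$$\lambda_{-1}=r^2,\qquad \lambda_j=2r^2+\sin^2\frac{\pi j}{4m},\quad j=0,\dots,2m .$$

Let $l_j$ be the Lagrange polynomials of the Chebyshev points $\lambda_0,\dots,\lambda_{2m}$. Put $w_{-1}=1$ and $w_j=-l_j(r^2)$. Then $\sum_jw_jf(\lambda_j)=0$ for every polynomial $f$ of degree at most $2m$. The numbers $l_j(r^2)$ alternate in sign, so interpolation of the Chebyshev polynomial gives

$$\sum_j|w_j|=1+\cosh(4m\operatorname{arsinh}r)\le2e^{4mr}.$$

For $|s|\le r^2/2$, the interpolation error formula for $1/(x+s)$ gives

$$\Big|\sum_j\frac{w_j}{\lambda_j+s}\Big|=\frac1{|r^2+s|}\prod_{j\ge0}\frac{\lambda_j-r^2}{|\lambda_j+s|}\ge\frac2{3r^2}\exp\Big[-\frac32\sum_{j\ge0}\frac{r^2}{r^2+(j/2m)^2}\Big].$$

The last sum is at most $1+\pi mr$. After rescaling the weights so that $\sum|w_j|=2$, we obtain

$$\Big|\sum_j\frac{w_j}{\lambda_j+s}\Big|\ge r^{-2}e^{-C(1+mr)}. \tag{19}$$

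*First statement.* One cell for each $\lambda_j$ requires the volume

$$C\sum_j\lambda_j^{-d/2}\le C(r^{-d}+mr^{1-d}).$$

The cells fit if $r=C_3\tau^{1/(d-1)}/R$ with large $C_3$, and then $r\le1/2$ for $m\le cR^d$. Let $b_j$ be the corresponding orthonormal eigenvectors, and put $B_\pm=\sum_j\max(\pm w_j,0)^{1/2}b_j$. These are indistinguishable unit vectors, and $\mathcal F_+-\mathcal F_-$ is the sum in (19). Since $mr=C_3\tau^{d/(d-1)}$, the claim follows.

*Second statement.* Take $r=C_3/R$, so that each single cell fits. Subtracting $f(\lambda_j)$ from $(\lambda_j+s)^{-1}$ does not change the sum in (19). Hence $|(\lambda_j+s)^{-1}-f(\lambda_j)|\ge R^2e^{-C\tau}$ for some $j$. We use that cell alone, with $B=b_j$. ∎

### B.2 Diagonal mass matrices

Here we use approximate eigenvectors. They show that $\mathcal F_+$ and $\mathcal F_-$ differ near the spectrum, and Theorem 1 then carries the difference into the sector. Note that $m$ is large and that $\log m$ is comparable to $\log R$.

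*Cells.* Put $\Lambda_0=28d$. For $0<\lambda\le\Lambda_0$ we construct an even function $\varphi$ on $\mathbb Z$ such that

$$\varphi(0)=1,\qquad|\varphi(x)|\le Ce^{-c\sqrt\lambda|x|},\qquad 2\varphi(x)-\varphi(x-1)-\varphi(x+1)=\beta(x)\varphi(x),$$

where $c\lambda\le\beta\le C\lambda$.

For $\lambda>1$ take $\varphi(x)=(-2)^{-|x|}$. Then $\beta(0)=3$, and $\beta=9/2$ elsewhere.

For $\lambda\le1$ we use a quarter-wave stack. Let $\nu=\lceil\lambda^{-1/2}\rceil$ and $a=\sin\frac\pi{4\nu}/\sin\frac\pi{2\nu}\le2^{-1/2}$. Put

$$\varphi(x)=\cos\frac{\pi x}{4\nu}\ \ (0\le x\le2\nu),\qquad \varphi(x)=-a\sin\frac{\pi(x-2\nu)}{2\nu}\ \ (2\nu\le x\le3\nu),$$

and $\varphi(x+3\nu)=-a\varphi(x)$ for $x\ge0$. By the choice of $a$, the equation holds at the zeros of $\varphi$ for any $\beta$. At the other points $\beta$ lies between $4\sin^2\frac\pi{8\nu}\ge\lambda/7$ and $4\sin^2\frac\pi{4\nu}\le3\lambda$. We choose $\beta$ in this range at the zeros too.

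The product $\phi(x)=\prod_i\varphi(x_i)$ satisfies $D^TD\phi=\lambda\sigma\phi$, where $\sigma(x)=\lambda^{-1}\sum_i\beta(x_i)$. The function $\sigma$ is bounded above and below in terms of $d$. For $\lambda\ge m^{-2}$ we set $M_1=\sigma$ on a centered cell of side $C\lambda^{-1/2}\log m$. Let $b$ be the normalized restriction of $\sigma^{1/2}\phi$ to this cell. For large $C$ the exponential decay gives

$$\|(A-\lambda I)b\|\le m^{-13}. \tag{20}$$

Every medium made of such cells satisfies $A\le\Lambda_0I$. To see this, use $(u_x-u_y)^2\le(1+t)u_x^2+(1+1/t)u_y^2$ on each edge. Take $t=|\phi(y)/\phi(x)|$ on edges that meet a cell with $\lambda>1$, and $t=1$ on the others. The resulting coefficient of $u_x^2$ is $\lambda\sigma(x)$ in cells with $\lambda>1$. It is $4d\le28\sigma(x)$ in the other cells, and at most $6d$ outside the cells. Thus $D^TD\le\Lambda_0M_1$.

*Sources.* Let $J=\lceil C_4(\tau\log m)^{d/(d-1)}\rceil$ and

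$$\lambda_j=\Lambda_0\sin^2\frac{\pi j}{4m},\qquad j\in\{J,J+1,\dots,2m\}\cup\{J+\tfrac12,J+\tfrac32,\dots,2J+\tfrac12\}.$$

These are $2m+2$ points. Their cells have total volume at most $Cm^dJ^{1-d}\log^dm$, so they fit for large $C_4$. The hypothesis $m\le cR^d/\log^dR$ makes $J/m$ as small as we wish.

Let $b_j$ be the orthonormal vectors from (20), and put $u=\sum_jb_j$. By counting dimensions there is $v=\sum_jw_jb_j$ with real $w_j$ and $\sum|w_j|=1$ such that

$$v^TA^iu=0,\qquad i=0,\dots,2m .$$

Since $v\perp u$, the vectors $B_\pm=(u\pm v)/\|u+v\|$ have unit length. They are indistinguishable, and

$$\mathcal F_+(s)-\mathcal F_-(s)=\frac{4\,v^T(A+sI)^{-1}u}{\|u+v\|^2},\qquad \|u+v\|^2\le2m+3. \tag{21}$$

For a Lipschitz function $f$ on $[0,\Lambda_0]$, the spectral theorem and (20) give

$$\Big|v^Tf(A)u-\sum_jw_jf(\lambda_j)\Big|\le\operatorname{Lip}(f)\,m^{-13}\|u\|. \tag{22}$$

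*A difference near the spectrum.* Consider all Chebyshev points $\Lambda_0\sin^2\frac{\pi j}{4m}$, $j=0,\dots,2m$. Let $f$ be the polynomial of degree at most $2m$ that takes the value $\operatorname{sign}w_j$ there for $j\ge J$, and the value zero for $j<J$. The Lebesgue constant of these points is $O(\log m)$ [11, Ch. 15]. So $|f|\le C\log m$ on $[0,\Lambda_0]$, and $\operatorname{Lip}(f)\le Cm^2\log m$ by Markov's inequality. Since $v^Tf(A)u=0$, (22) yields

$$\sum_{j\in\mathbb Z}|w_j|\le\frac12+C\log m\sum_{j\notin\mathbb Z}|w_j| .$$

Hence $|w_{j_0}|\ge m^{-2}$ for some half-integer $j_0$.

Put $s_*=k_*^2=-\lambda_{j_0}+\mathrm im^{-6}$, and apply (22) to $f(x)=1/(x+s_*)$. The term with $j=j_0$ has modulus at least $m^4$. The other points lie at distance at least $cm^{-2}$ from $\lambda_{j_0}$, so they contribute at most $Cm^2$. The right side of (22) is at most $1$. Therefore

$$|v^T(A+s_*I)^{-1}u|\ge m^4/2. \tag{23}$$

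By (21), $|\mathcal F_+(s_*)-\mathcal F_-(s_*)|\ge m^2\ge R^2$. Moreover $\operatorname{Re}k_*\ge m^{-7}|k_*|$, and $J/m\le|k_*|\le CJ/m$. Thus

$$1\le R|k_*|\le C(\tau\log^dR)^{1/(d-1)} .$$

This proves the last claim of the theorem.

*A difference in the sector.* Consider the transfer function $\mathcal F$ with $B=u/\|u\|$ and $W=v$. Take the map (L) with $r=|k_*|\le r_0$, so that $\ell=1$, and take $n=\lceil C_5(Rr)^d\log m\rceil$.

Suppose that $r^2|\mathcal F(k_j^2)|\le8^{-n}$ at all nodes. Then the samples $Y_j=0$ satisfy (5), and for them Algorithm 1 returns zero. By (8), $\mathcal U(k_*)\le C(Rr)^d\log m$. For large $C_5$, Theorem 1 therefore gives $|\mathcal F(s_*)|\le r^{-2}\le m^2$. This contradicts (23).

So $|\mathcal F(k_j^2)|>8^{-n}$ at some node, and $|\arg k_j^2|\le\pi/3$. By (21), $|\mathcal F_+-\mathcal F_-|\ge8^{-n}/m$ at that shift. Finally,

$$n\le C\tau^{d/(d-1)}(\log R)^{1+d^2/(d-1)}\le C\tau^{d/(d-1)}\log^{d+3}R,$$

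and the factor $mR^2$ is absorbed by increasing $C$. This proves the third statement. ∎
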